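# Statistical and Computational Limits of Intercept-Shifted Synthetic Control under Weighted Parallel Trends

Claude

*Autonomous unpublished manuscript*

## Abstract

The best attainable accuracy for the average treatment effect on the treated (ATT) is determined for staggered-adoption panels with weighted parallel trends, a large pool of noisy donors and no rank restriction. With $J$ treated units, $L$ baseline periods and $m$ effective donors, let $r=J^{-1/2}+m^{-1/2}+L^{-1/2}$. Let $d$ be the average over treated units of $(nL)^{-1/4}$, where $n$ is the size of the unit's adoption cohort. If pre-treatment fit bounds post-treatment bias, the minimax error is $r+d$ up to logarithms, and partially pooled synthetic control attains it. If time weights exist and the donors' baseline shocks are Gaussian, the minimax error falls to $r$ and is attained by a new determinantal estimator. Under the bipartite planted clique conjecture, no polynomial-time estimator improves on $r+d$ by any power of $L$, even in this second model. The gap disappears under simultaneous adoption.

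## 1 Introduction

The synthetic-control method (SCM) of Abadie et al. (2010) is often combined with an intercept shift (Doudchenko and Imbens, 2016) and, under staggered adoption, with partial pooling (Ben-Michael et al., 2022). Guggisberg (2025) proposes to justify this estimator without a structural model, using weighted parallel trends, dispersed weights and sub-exponential shocks. This paper asks how accurately such conditions allow the ATT to be estimated, and whether SCM uses them fully.

Weighted parallel trends generally gives only partial identification (Liu, 2025), so something must link the pre-treatment periods to the target date. Two links are studied. The first is an inequality saying that good fit implies small bias. The second is the existence of time weights, as in synthetic difference-in-differences (Arkhangelsky et al., 2021). For large donor pools the optimal errors are as follows, up to factors $L^{o(1)}$.

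| Link to the target date | All estimators | Polynomial-time estimators |
|---|---|---|
| Fit bounds bias | $r+d$ | $r+d$ |
| Time weights, with Gaussian donor baseline shocks | $r$ | $r+d$ (lower bound conditional) |

With one unit per adoption date and $J\asymp m\asymp L$, the two rates are $L^{-1/2}$ and $L^{-1/4}$.

The closest earlier work is Hirshberg (2021), who obtains the rate $(nL)^{-1/4}$ for SCM with one cohort, essentially Gaussian shocks and an approximately low-rank signal. Chernozhukov et al. (2021) also give a fourth-root bound. Ferman (2021) proves asymptotic unbiasedness with diluted weights in a factor model, and Ferman and Pinto (2021) show that it fails with a fixed pool. The faster rates of Arkhangelsky et al. (2021) and Yan and Wainwright (2024) rely on exact or approximate low rank.

To the best of my knowledge, three results here are new: (i) a square-root rate with no rank restriction and only logarithmic dependence on the number of donors (Theorem 2); (ii) matching lower bounds, which show when SCM is minimax (Theorem 3); and (iii) the optimal polynomial-time rate as a function of the adoption calendar (Theorem 4).

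## 2 Setup and notation

There are $N\ge3$ never-treated donors and $J$ treated units, observed at $t=1,\dots,T$. Unit $j$ adopts at $T_j$. Units with the same date form a cohort. Cohort $g=1,\dots,G$ has size $n_g$ and share $\pi_g=n_g/J$. The baseline consists of the $L=\min_jT_j-1\ge3$ periods before any adoption.

The simplex in $\mathbb R^N$ is $\Delta$, and $H_p=I_p-\mathbf 1\mathbf 1^\top/p$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices.

**Observed data and estimand.** With no anticipation and no interference,
$$Y_{it}=\mu_{it}+\tau_{it}1\{t\ge T_i\}+\varepsilon_{it},\qquad \mathrm{ATT}_k=\frac1J\sum_j\tau_{j,T_j+k},$$
where $T_i=\infty$ for donors. The means $\mu_{it}$ and effects $\tau_{it}$ are unknown constants. The event time $k\ge0$ is given. The target date $t_g\le T$ of cohort $g$ is its adoption date plus $k$.

Let $\mu_t\in\mathbb R^N$ collect the donor means, let $M=(\mu_1,\dots,\mu_L)$, and let $\bar\mu_{gt}$ be the average of $\mu_{jt}$ in cohort $g$. The intercept-shifted mean gap of a weight vector $w$ is
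$$\gamma_{gt}(w)=\bar\mu_{gt}-w^\top\mu_t-\frac1L\sum_{s\le L}(\bar\mu_{gs}-w^\top\mu_s).$$

**Estimators.** From each donor series and each cohort-average series, subtract its baseline mean. Then subtract, period by period, the donor average of the demeaned series. For the donors, this gives a baseline matrix $X\in\mathbb R^{N\times L}$ and a vector $z_g\in\mathbb R^N$ at date $t_g$. For cohort $g$, it gives a baseline vector $y_g\in\mathbb R^L$ and a value $Z_g$ at $t_g$. Both estimators have the form
$$\widehat{\mathrm{ATT}}_k=\sum_g\pi_g\,(Z_g-\hat w_g^\top z_g).$$
Since $\mathbf 1^\top z_g=0$, any weights can be shifted to sum to one without changing the estimate.

*Partially pooled SCM* fixes $\nu\in[0,1)$ and minimises over $\Gamma=(w_1,\dots,w_G)\in\Delta^G$
$$F_\nu(\Gamma)=\nu\Big\|\sum_g\pi_g(y_g-X^\top w_g)\Big\|^2+(1-\nu)\sum_g\pi_g\big\{\|y_g-X^\top w_g\|^2+L\|w_g\|^2\big\}.\tag{1}$$
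This is a cohort-level version of the objective of Ben-Michael et al. (2022), fitted on the common baseline.

*Determinantal SCM* selects portfolios of donors. Let $\mathcal A$ be the set of vectors in $\Delta$ whose entries are multiples of $1/L$. Put $\beta=L\log N$, so that $|\mathcal A|\le e^\beta$. For each linearly independent $S\subset\mathcal A$, including the empty set, let $P_S$ be the orthogonal projection onto its span. Define
$$V_S=\beta I_L+X^\top P_SX,\qquad \Phi_X(S)=\log\det(V_S/\beta),\qquad p_X(S)\propto e^{\beta\{\Phi_X(S)-2|S|\}},$$
with $\sum_Sp_X(S)=1$, and set
$$\hat w_g=\sum_Sp_X(S)\,P_SXV_S^{-1}y_g.\tag{2}$$
Each term is a ridge regression on the selected portfolios. The weights may be negative, and the sum has exponentially many terms.

## 3 Assumptions

Fix $\kappa\ge2$ and $B\ge4$. The constants $c,C>0$ depend only on $\kappa$, $B$, $\nu$ and the exponent $A$ in Assumption 6.

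**Assumption 1 (Sub-exponential shocks and scale).** The $\varepsilon_{it}$ are independent and centred, with $\|\varepsilon_{it}\|_{\psi_1}\le\kappa$. Every row of $H_NMH_L$ has norm at most $B\sqrt L$.

Unit effects, period effects and the rank of $M$ are unrestricted.

**Assumption 2 (Weighted parallel trends).** For each $g$ there is $w_g^*\in\Delta$ with $\|w_g^*\|^2\le1/m$ such that $\gamma_{gt}(w_g^*)=0$ for $t\le L$ and for $t=t_g$.

The integer $m$ is the effective donor count. Guggisberg (2025) states the trend condition only before adoption. It must also cover $t_g$, because otherwise the untreated mean at that date is arbitrary.

**Assumption 3 (Fit bounds bias).** For each $g$ and every $w\in\Delta$,
$$|\gamma_{g,t_g}(w)|\le B\Big\{\frac1L\sum_{t\le L}\gamma_{gt}(w)^2\Big\}^{1/2}.$$

A pooled inequality of this type is used in the proof of Theorem 1 of Guggisberg (2025). It does not follow from weighted parallel trends, so it is stated here as an assumption. It resembles the relative-magnitude restrictions of Rambachan and Roth (2023).

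**Assumption 4 (Time weights).** For each $g$ there is $v_g\in\mathbb R^L$ with $\mathbf 1^\top v_g=1$ and $\|v_g\|\le B/\sqrt L$ such that $\mu_{t_g}-Mv_g$ is a multiple of $\mathbf 1$.

In a factor model, this holds when the factors at $t_g$ are within Mahalanobis distance $\sqrt{B^2-1}$ of their baseline mean. Assumptions 2 and 4 give $\gamma_{g,t_g}(w)=\sum_{t\le L}v_{gt}\gamma_{gt}(w)$ for $w\in\Delta$, and therefore imply Assumption 3.

**Assumption 5 (Gaussian donor baseline).** For donors $i$ and periods $t\le L$, $\varepsilon_{it}\sim N(0,\sigma_i^2)$ with $\sigma_i$ unknown.

Let $\mathcal P_{\rm fit}$ be the class of models satisfying Assumptions 1–3. Let $\mathcal P_{\rm time}\subset\mathcal P_{\rm fit}$ be the class satisfying Assumptions 1–5. The last two assumptions are used only for lower bounds.

**Assumption 6 (Asymptotic scheme).** $L\to\infty$, $G\le L/2$, $N\ge(mGL)^2$, and $N,J,T\le L^A$ for a fixed $A$.

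**Assumption 7 (Bipartite planted clique conjecture).** Let $a_1,a_2\to\infty$ be polynomially related, and let $k_i\le a_i^{1/2-\eta}$ for a fixed $\eta>0$. Under the null, an $a_1\times a_2$ matrix has independent fair 0–1 entries. Under the alternative, a uniformly chosen $k_1\times k_2$ submatrix is then set to one. No randomised polynomial-time test has total error probability tending to zero.

Assumption 7 is an unproved conjecture, a weak form of the bipartite case of Conjecture 2.3 in Brennan and Bresler (2020). As is customary in such reductions, real arithmetic and Gaussian sampling have unit cost.

## 4 Results

The two rates are
$$r=J^{-1/2}+m^{-1/2}+L^{-1/2},\qquad d=\sum_g\pi_g(n_gL)^{-1/4}.$$
The risk of an estimator over a class is the supremum of $\mathbb E|\widehat{\mathrm{ATT}}_k-\mathrm{ATT}_k|$. The minimax risk $\mathcal R(\mathcal P)$ is the infimum of the risk over all estimators that use the whole panel.

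Theorem 1 is the benchmark, and its proof is a standard least-squares argument. Theorem 2 gives the faster rate. Theorems 3 and 4 show in what sense each rate is optimal. All proofs are collected in Appendix A.

**Theorem 1 (Finite-sample error of partially pooled SCM).** *Under Assumptions 1–3, the weights minimising (1) satisfy*
$$\mathbb E|\widehat{\mathrm{ATT}}_k-\mathrm{ATT}_k|\le C\big\{J^{-1/2}+m^{-1/2}+(L^{-1/2}+d)\log N\big\}.$$

The faster rate rests on two properties of the selected portfolios.

**Lemma 1 (Coverage with little selection bias).** *Given the data, draw $S$ from $p_X$.*

*(a) For every $X$ and every $w\in\Delta$,*
$$\mathbb E_S[w^\top XV_S^{-1}X^\top w]\le9(\|w\|^2+1/L).$$

*(b) Let $\mathcal E\in\mathbb R^{N\times L}$ hold the donors' baseline shocks. Under Assumptions 1 and 5, for every fixed $v\in\mathbb R^L$,*
$$\mathbb E\|P_SH_N\mathcal Ev\|^2\le C\|v\|^2L\log^2N.$$

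**Remarks.**

(i) Part (a) says that the selected portfolios approximately reproduce any dispersed synthetic control, using small weights.

(ii) Part (b) says that, in any fixed time direction, they carry about as much noise as a fixed subspace of dimension $L$. Keeping all donors would give $N$ in place of $L$, and a union bound over selections would give about $L^2$. The gain arises because changing $X$ in one time direction changes the log-determinant only logarithmically, however many portfolios are selected.

(iii) The distribution $p_X$ combines volume sampling (Dereziński and Warmuth, 2018) with the exponential mechanism (McSherry and Talwar, 2007). The use of such stability to limit selection bias follows Dwork et al. (2015).

**Theorem 2 (Square-root rate without a rank restriction).** *Let $\bar\varepsilon=J^{-1}\sum_j\varepsilon_{j,T_j+k}$. Under Assumptions 1–5, the weights (2) satisfy*
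$$\mathbb E|\widehat{\mathrm{ATT}}_k-\mathrm{ATT}_k-\bar\varepsilon|\le C\big\{(m^{-1/2}+L^{-1/2})\log N+(J\log N)^{-1/2}\big\}.$$
*In particular, $\mathcal R(\mathcal P_{\rm time})\le Cr\log N$.*

**Remarks.**

(i) If $J\log^2N=o(\min\{m,L\})$, then $\sqrt J(\widehat{\mathrm{ATT}}_k-\mathrm{ATT}_k)=\sqrt J\bar\varepsilon+o_p(1)$. The estimator is then first-order equivalent to an oracle that knows every $\mu_{it}$. By Lyapunov's theorem it is asymptotically normal if $J\to\infty$ and $J\operatorname{Var}(\bar\varepsilon)$ stays away from zero.

(ii) The estimator does not use $m$. The size of $M$ enters the proof only through a logarithm, so trends of polynomial size in $N$ change only the constant.

**Theorem 3 (Minimax lower bounds).** *Under Assumption 6, for all large $L$,*
$$\mathcal R(\mathcal P_{\rm time})\ge c\,r,\qquad \mathcal R(\mathcal P_{\rm fit})\ge c\,(r+d)/\log L.$$

**Remarks.**

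(i) Up to logarithms, partially pooled SCM is minimax over $\mathcal P_{\rm fit}$, and determinantal SCM is minimax over $\mathcal P_{\rm time}$. Both lower bounds use Gaussian shocks, so heavy tails do not explain the difference.

(ii) Under Assumption 6, uniformly consistent estimation is possible in either class if and only if $J\to\infty$ and $m\to\infty$. A fixed bound on $\|w_g^*\|^2$ does not suffice.

**Theorem 4 (Optimality of SCM in polynomial time).** *Suppose Assumptions 6 and 7 hold, and the design is computable in time polynomial in $L$. For every $\epsilon>0$, no randomised polynomial-time estimator has risk $O\{L^{-\epsilon}(r+d)\}$ over $\mathcal P_{\rm time}$.*

**Remarks.**

(i) The theorem covers every polynomial-time bias correction, donor-screening rule and matrix-completion method.

(ii) The reduction produces factor models with at most $G$ factors and standard normal shocks. In these models, weighted parallel trends holds in every period.

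**Example 1 (The cost of staggering).** Let $J\asymp m\asymp L$, with equal cohorts. Then $r\asymp L^{-1/2}$ and $d\asymp G^{1/4}L^{-1/2}$, so polynomial time costs the fourth root of the number of adoption dates. If $G=1$, then $d\le r$ for all $J$ and $L$, and there is no gap.

Now take one unit per date and $m\ge L$, under Assumptions 6 and 7. Over $\mathcal P_{\rm time}$, risk $O(J^{-1/2})$ is attainable when $J\log^2N=O(L)$. It is not attainable in polynomial time once $J\ge L^{1/2+\epsilon}$.

## 5 Practical diagnostics

The quantity $\sqrt J\,d$ can be computed from the calendar before any outcome is seen. It compares the order of the fourth-root error with that of the sampling noise. A large value warns that, in the worst case, the error can far exceed a standard error of order $J^{-1/2}$.

The lower bounds arise when the relevant donors are a small, unidentified part of a large pool. Outside knowledge that shrinks the pool can therefore be valuable. If $N=O(L)$, both parts of Lemma 1 are immediate with $P_S=I$, and the proof of Theorem 2 applies to ordinary ridge regression.

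## 6 Conclusion

Under weighted parallel trends with a large donor pool, partially pooled SCM is minimax when fit is only assumed to bound bias. Time weights make a rate up to quadratically faster statistically possible without a rank restriction. Subject to Assumption 7, no efficient algorithm achieves a polynomial part of that gain.

Several questions remain open. Theorem 2 is proved only for Gaussian donor baseline shocks. The logarithmic factors are not matched, and the pool size in Assumption 6 is not optimised. The $m^{-1/2}$ lower bound, unlike the others, uses the fact that Assumption 2 leaves a cohort's mean free at other cohorts' target dates.

## Appendix A: Proofs

Three standard facts are used.

- **(F1)** Under Assumption 1, consider $N$ linear forms in the shocks with fixed coefficient vectors of norm at most $s$. Their maximum absolute value has expectation at most $Cs\log N$. This follows from Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2).
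- **(F2)** An $s\times p$ standard Gaussian matrix with $s\le p$ has smallest singular value at least $\sqrt p-\sqrt s-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(F3)** A hypergeometric moment generating function is at most its binomial counterpart (Hoeffding, 1963, Theorem 4). Hence independent uniform $s$-subsets $S,S'$ of a $b$-set satisfy $\mathbb Ee^{2|S\cap S'|}\le\exp(e^2s^2/b)$.

Let $\zeta_g\in\mathbb R^N$ hold the donors' shocks at $t_g$. Let $\xi_g\in\mathbb R^L$ hold the average baseline shocks of cohort $g$, and let $\bar\tau_g$ and $\bar\varepsilon_g$ be its average effect and shock at $t_g$. Then $X=H_N(M+\mathcal E)H_L$, and Assumption 2 gives
$$y_g=X^\top w_g^*+e_g,\qquad e_g=H_L(\xi_g-\mathcal E^\top w_g^*),\tag{3}$$
$$Z_g-w_g^{*\top}z_g=\bar\tau_g+\bar\varepsilon_g-\xi_g^\top\mathbf 1/L-w_g^{*\top}(\zeta_g-\mathcal E\mathbf 1/L).$$
Put $\rho=m^{-1/2}+L^{-1/2}$. For any weights it follows that
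$$\widehat{\mathrm{ATT}}_k-\mathrm{ATT}_k=\bar\varepsilon+U+\sum_g\pi_g(w_g^*-\hat w_g)^\top z_g,\qquad\mathbb E|U|\le C\rho.\tag{4}$$
Also, $\mathbb E|\bar\varepsilon|\le CJ^{-1/2}$.

### A.1 Theorem 1

Write $\|u\|_X^2=\|X^\top u\|^2/L+\|u\|^2$.

**Step 1 (Separate fit).** Let $\tilde\Gamma$ minimise $F_0$, and put $\tilde u_g=\tilde w_g-w_g^*$. Compare $\tilde w_g$ with $w_g^*$, using (3) and $\|\tilde u_g\|_1\le2$:
$$\|X^\top\tilde u_g\|^2+L\|\tilde w_g\|^2\le4\|X\xi_g\|_\infty+2\|\mathcal E^\top w_g^*\|\,\|X^\top\tilde u_g\|+L/m.$$
Here $\mathbb E\|\mathcal E^\top w_g^*\|^2\le CL/m$.

By Minkowski's inequality, the norm of a row of $\mathcal E$ has $L^p$ norm at most $Cp\sqrt L$ for $p\ge2$. Taking $p=2\log N$ shows that the largest row norm of $X$ has expectation at most $C\sqrt L\log N$. Applying (F1) conditionally on $X$ gives $\mathbb E\|X\xi_g\|_\infty\le C\sqrt{L/n_g}\log^2N$. Therefore
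$$\mathbb E\|\tilde u_g\|_X\le C\{(n_gL)^{-1/4}\log N+m^{-1/2}\}.$$

**Step 2 (Partial pooling).** The quadratic $F_0$ is minimised over a convex set at $\tilde\Gamma$, and $F_\nu(\hat\Gamma)\le F_\nu(\tilde\Gamma)$. Hence
$$L\sum_g\pi_g\|\hat w_g-\tilde w_g\|_X^2\le F_0(\hat\Gamma)-F_0(\tilde\Gamma)\le\frac\nu{1-\nu}\Big\|\sum_g\pi_g(e_g-X^\top\tilde u_g)\Big\|^2.$$
Also, $\mathbb E\|\sum_g\pi_ge_g\|\le C\sqrt L(J^{-1/2}+m^{-1/2})$. So the vectors $u_g=w_g^*-\hat w_g$ satisfy
$$\mathbb E\sum_g\pi_g\|u_g\|_X\le C(J^{-1/2}+m^{-1/2}+d\log N).$$

**Step 3 (From fit to bias).** The baseline gap vector of $w$ is $H_LM^\top(w_g^*-w)$. Assumption 3 therefore says that, for either sign,
$$\max_{w\in\Delta}\ \min_{v\perp\mathbf 1,\ \|v\|\le B/\sqrt L}\big\{\pm\gamma_{g,t_g}(w)-(w_g^*-w)^\top Mv\big\}\le0.$$
By the minimax theorem, there are deterministic $v^\pm$ that work for all $w\in\Delta$ at once. Now
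$$u_g^\top z_g=\gamma_{g,t_g}(\hat w_g)+u_g^\top\zeta_g-u_g^\top\mathcal E\mathbf 1/L,\qquad u_g^\top Mv^\pm=u_g^\top Xv^\pm-u_g^\top\mathcal Ev^\pm.$$
The vector $\zeta_g$ is independent of $u_g$, and $\|u_g\|_1\le2$. Thus (F1) yields
$$\mathbb E|u_g^\top z_g|\le C\,\mathbb E\|u_g\|_X+CL^{-1/2}\log N.$$
Combine this with Step 2 and (4). ∎

### A.2 Lemma 1

Let $\ell=\log(1+\|X\|^2/\beta)$, so that $0\le\Phi_X(S)\le L\ell$. Write $|x|_S^2=x^\top V_S^{-1}x$.

**Step 1 (Adding one portfolio gains little).** Fix $a\in\mathcal A$ and let $a_\perp=(I-P_S)a$. If $a_\perp=0$, put $q(S)=0$. Otherwise put $q(S)=\Phi_X(S\cup\{a\})-\Phi_X(S)$. In that case the matrix determinant lemma and the definition of $p_X$ give
$$e^{q(S)}=1+\frac{|X^\top a_\perp|_S^2}{\|a_\perp\|^2},\qquad p_X(S)e^{\beta q(S)}=e^{2\beta}p_X(S\cup\{a\}).$$
The map $S\mapsto S\cup\{a\}$ is injective on such sets, so $\mathbb E_Se^{\beta q}\le1+e^{2\beta}$. Since $\beta\ge1$, Jensen's inequality gives $\mathbb E_Se^q\le1+e^2<9$.

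**Step 2 (Part (a)).** Because $P_SXV_S^{-1}X^\top P_S\preceq P_S$, the triangle and Cauchy–Schwarz inequalities give
$$|X^\top a|_S\le\|P_Sa\|+\sqrt{e^q-1}\,\|a_\perp\|\le e^{q/2}\|a\|.$$
Hence $\mathbb E_S|X^\top a|_S^2\le9\|a\|^2$ for every $a\in\mathcal A$.

As in Maurey's sampling argument, let $a$ be the empirical distribution of $L$ independent draws from $w$. Then $\mathbb Ea=w$ and $\mathbb E\|a\|^2\le\|w\|^2+1/L$. Convexity of $a\mapsto|X^\top a|_S^2$ proves (a).

**Step 3 (Size of $S$).** The empty set contributes one to the normalising constant of $p_X$. Therefore
$$\mathbb E_Se^{\beta|S|}\le e^{\beta L\ell}(1+e^{-\beta})^{|\mathcal A|}\le e^{\beta L\ell+1},$$
and Jensen's inequality gives $\mathbb E_S|S|\le L\ell+1$.

**Step 4 (Removing one time direction).** Choose a unit vector $u\perp\mathbf 1$ whose span contains $H_Lv$. Put
$$X'=X(I-uu^\top)=H_N(M+\mathcal E)(H_L-uu^\top),\qquad h=H_N\mathcal Ev.$$
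The rows of $\mathcal E$ are independent spherical Gaussians, and $(H_L-uu^\top)v=0$. So $h$ is independent of $X'$. It is a centred Gaussian vector with covariance at most $s^2I$, where $s^2=C\|v\|^2$.

Next, $\Phi_X(S)=\log\det(I+P_SXX^\top P_S/\beta)$ and $XX^\top=X'X'^\top+Xuu^\top X^\top$. The determinant lemma gives $0\le\Phi_X(S)-\Phi_{X'}(S)\le\ell$ for every $S$. Comparing numerators and normalising constants gives
$$p_X(S)\le e^{\beta\ell}p_{X'}(S).$$

**Step 5 (Part (b)).** Assume $v\ne0$. For fixed $S$, the chi-squared moment generating function gives $\mathbb E\exp\{\|P_Sh\|^2/(4s^2)\}\le2^{|S|/2}$. By Step 4,
$$\mathbb E\exp\Big\{\frac{\|P_Sh\|^2}{4s^2}-\frac{|S|}2-\beta\ell\Big\}\le\mathbb E\sum_Sp_{X'}(S)\exp\Big\{\frac{\|P_Sh\|^2}{4s^2}-\frac{|S|}2\Big\}\le1.$$
Jensen's inequality yields $\mathbb E\|P_Sh\|^2\le4s^2(\mathbb E|S|/2+\beta\,\mathbb E\ell)$. Finally, $\mathbb E\|X\|_F^2\le CNL$ implies $\mathbb E\ell\le C\log N$. Together with Step 3, this proves (b). ∎

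### A.3 Theorem 2

The estimator is the conditional expectation, given the data, of the estimator that uses a single draw $S\sim p_X$. By Jensen's inequality it suffices to treat the weights $Ry_g$, where $R=P_SXV_S^{-1}$.

**Step 1 (Ridge identities).** The singular value decomposition of $P_SX$ gives
$$\|R\|^2\le\frac1{4\beta},\qquad\|R\|_F^2\le\frac1{4\log N},\qquad\|R^\top X\|\le1.$$
Since $X^\top R=I-\beta V_S^{-1}$, every $x\in\mathbb R^L$ satisfies
$$\|Rx\|^2+\beta^{-1}\|x-X^\top Rx\|^2=x^\top V_S^{-1}x.$$
Put $x_g=X^\top w_g^*-H_L\mathcal E^\top w_g^*$, so that $y_g=x_g+H_L\xi_g$. Lemma 1(a) and $V_S\succeq\beta I$ give $\mathbb E[x_g^\top V_S^{-1}x_g]\le C\rho^2$. Hence
$$\mathbb E\|Rx_g\|^2\le C\rho^2,\qquad\mathbb E\|x_g-X^\top Rx_g\|^2\le C\beta\rho^2.\tag{5}$$

**Step 2 (Donor noise).** Assumption 4 gives
$$z_g=Xv_g+H_N\zeta_g-h_g,\qquad h_g=H_N\mathcal Ev_g.$$
Lemma 1(b) gives $\mathbb E\|P_Sh_g\|^2\le C\log^2N$. Since $R=P_SR$,
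$$\begin{aligned}(w_g^*-Rx_g)^\top z_g={}&v_g^\top H_L\mathcal E^\top w_g^*-w_g^{*\top}h_g+v_g^\top(x_g-X^\top Rx_g)\\&+(w_g^*-Rx_g)^\top H_N\zeta_g+(Rx_g)^\top P_Sh_g.\end{aligned}$$
The expected absolute values of these five terms are bounded as follows.

- The first two are fixed linear forms in $\mathcal E$ and contribute at most $C/\sqrt{mL}$.
- The third contributes at most $C\rho\sqrt{\log N}$, by (5).
- The fourth contributes at most $C\rho$, because $\zeta_g$ is independent of $(\mathcal E,S)$.
- The fifth contributes at most $C\rho\log N$, by (5) and Cauchy–Schwarz.

**Step 3 (Treated noise).** What remains of the sum in (4) is $-\sum_g\pi_g\xi_g^\top H_LR^\top z_g$. Given the donor data and $S$, its terms are independent and centred. Its second moment is therefore at most
$$C\sum_g\frac{\pi_g^2}{n_g}\,\mathbb E\|R^\top z_g\|^2\le\frac CJ\Big(\frac1L+\frac1{\log N}+\frac{\log^2N}\beta\Big).$$
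The three terms come from the three parts of $z_g$ and the norm bounds in Step 1. The square root of the right side is at most $C\{(J\log N)^{-1/2}+\rho\log N\}$. Substituting Steps 2 and 3 into (4) completes the proof. ∎

### A.4 Theorem 3

Each construction uses two priors indexed by $\omega\in\{-1,1\}$. Suppose that each gives probability at least $0.9$ to the class, that $\mathrm{ATT}_k=-\omega\theta$, and that the two laws of the data are within total variation $1/2$. The error probabilities of any sign test then sum to at least $1/2$. So the minimax risk is at least $0.15\,\theta$.

Unless stated otherwise, shocks are standard normal, and means and effects are zero. Units in a cohort share their means. Whenever a cohort has a nonzero untreated mean at its target date, its effect there is the negative of that mean. In Steps 2–4, treated outcomes after the baseline are thus pure noise.

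**Step 1 (The term $J^{-1/2}$).** Take $\mu=0$ and target effects $-\omega/(2\sqrt J)$. The total variation distance is that between $N(1/2,1)$ and $N(-1/2,1)$, which is below $1/2$.

**Step 2 (The term $L^{-1/2}$).** Choose orthonormal $f_1,\dots,f_G\perp\mathbf 1$ and put $\delta=L^{-1/2}$. Form $G$ disjoint blocks of $b=\lfloor N/G\rfloor$ donors, and independently draw a uniform $m$-subset $S_g$ of each block. Cohort $g$ and the donors in $S_g$ have baseline mean $f_g$ and mean $\omega\delta$ at $t_g$.

Uniform weights on $S_g$ and $v_g=\mathbf 1/L+\omega\delta f_g$ verify Assumptions 2 and 4. Compare either mixture with the law in which all donor outcomes are pure noise. By (F3),
$$1+\chi^2=\prod_g\mathbb Ee^{(1+\delta^2)|S_g\cap S_g'|}\le\exp(e^2Gm^2/b)\to1.$$

**Step 3 (The term $m^{-1/2}$).** By Step 2, assume $m\le L/200$. The construction uses the classical Gaussian errors-in-variables ambiguity (Reiersøl, 1950). Take disjoint donor sets $I_+$ and $I_-$ of size $m$, with the following specification.

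| Donors | Independent baseline means | Baseline shock variance | Weight |
|---|---|---|---|
| $I_\omega$ | $N(0,1/4)$ | $3/4$ | $2/(3m)$ |
| $I_{-\omega}$ | $N(0,1/2)$ | $1/2$ | $1/(3m)$ |

Every cohort follows these weights, whose squared norm is $5/(9m)$. At each target date, donors in $I_\pm$ have mean $\pm\delta$, where $\delta=1/(6\sqrt m)$. Each cohort has untreated mean $\omega\delta/3$ at its own target date.

In each baseline period, donor outcomes are independent standard normals under either prior. The common cohort mean has variance $1/(6m)$ and covariance $1/(6m)$ with each donor in $I_+\cup I_-$. The data are jointly Gaussian, so their law does not depend on $\omega$.

Let $M_0$ consist of the $2m$ nonzero rows of $M$. By (F2), Markov's inequality and Gaussian concentration, the following all hold with probability at least $0.92-o(1)$:

- $M_0H_L$ has smallest singular value at least $\sqrt L/4$;
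- $\|M_0\mathbf 1/L\|\le1/4$;
- every row of $M_0$ has norm at most $2\sqrt L$.

Since $\|\mu_{t_g}\|\le1/4$, there is then $v^\circ\perp\mathbf 1$ with $M(\mathbf 1/L+v^\circ)=\mu_{t_g}$ and $\|v^\circ\|\le2/\sqrt L$. So the model lies in $\mathcal P_{\rm time}$. Steps 1–3 prove the first bound.

**Step 4 (The term $d$).** Let $\mathcal G=\{g:n_g\le L/\log^4L\}$. For $g\in\mathcal G$, put $s_g=\lceil\sqrt{n_gL}\rceil$ and $\delta_g=1/(8\sqrt{s_g})$.

Form $2G$ donor blocks indexed by $(g,\pm)$. Each contains $b=\lfloor N/(2mG)\rfloor$ types, where a type is a set of $m$ donors with common means. For $g\in\mathcal G$, the types in block $(g,\pm)$ have independent $N(0,H_L)$ baseline paths and mean $\pm\delta_g$ at $t_g$. Cohort $g$ follows the average of a uniform $s_g$-subset $S_g$ of the types in block $(g,\omega)$. Other cohorts and their blocks have zero means. Assumption 2 holds, and Assumption 1 holds with probability tending to one.

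*Assumption 3.* It is trivial for $g\notin\mathcal G$. For $g\in\mathcal G$, let $u_g$ be the shortest vector whose inner product with each path in $S_g$ is $4\delta_g$. By (F2), with probability tending to one,
$$\|u_g\|\le8\delta_g\sqrt{s_g/L}=L^{-1/2}\quad\text{for all }g\in\mathcal G.$$
All other paths are independent of $u_g$. With probability tending to one, their inner products with $u_g$ are all at most $C\sqrt{\log L/L}\le2\delta_g$. If $w\in\Delta$ puts mass $p$ outside the types in $S_g$, then
$$|\gamma_{g,t_g}(w)|\le2\delta_gp\le\sum_{t\le L}u_{gt}\gamma_{gt}(w).$$
Cauchy–Schwarz gives Assumption 3.

*Indistinguishability.* The calculation is the usual one for sparse regression (Ingster et al., 2010). Reveal all donor means. Only the demeaned baseline averages of the cohorts then carry information about $\omega$. Take as reference the law under which these averages keep their marginal distributions but are independent of the paths.

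Work in an orthonormal basis of $\mathbf 1^\perp$ and drop the index $g$. In each of the $L-1$ coordinates, the correlation vector between the cohort average and the types is $\varrho_S=\mathbf 1_S/(s\sqrt{1/s+1/n})$. Since $n\le s$,
$$\varrho_S^\top\varrho_{S'}=\frac{n|S\cap S'|}{s(n+s)}\le\frac12.$$
By Mehler's formula, the expected product of the likelihood ratios for $S$ and $S'$ is
$$(1-\varrho_S^\top\varrho_{S'})^{-(L-1)}\le\exp(2Ln|S\cap S'|/s^2)\le e^{2|S\cap S'|}.$$
The cohorts are independent, so (F3) gives $1+\chi^2\le\exp(e^2\sum_{g\in\mathcal G}s_g^2/b)\to1$ under either prior. Therefore
$$\mathcal R(\mathcal P_{\rm fit})\ge c\sum_{g\in\mathcal G}\pi_g(n_gL)^{-1/4}\ge c\,(d-r\log L).$$
Combining this with $\mathcal R(\mathcal P_{\rm fit})\ge\mathcal R(\mathcal P_{\rm time})\ge cr$ proves the second bound. ∎

### A.5 Theorem 4

Reductions from planted clique to statistical problems go back to Berthet and Rigollet (2013). The Gaussian conversion below follows Ma and Wu (2015), and random rotations are used by Brennan et al. (2018). The additional task here is to simulate treated units that follow a hidden trend without knowing that trend.

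**Step 1 (Parameters).** Suppose that such an estimator exists. Theorem 3 forces $d\ge c'L^{\epsilon}r$ for some $c'>0$, so the estimator has risk $O(L^{-\epsilon}d)$.

Group the cohort sizes dyadically. There is $n$ such that $\mathcal G=\{g:n\le n_g<2n\}$ has total share $\bar\pi$ with
$$\bar\pi(nL)^{-1/4}\ge cd/\log L.$$
Since $r\ge L^{-1/2}$, this implies $L/n\ge L^{3\epsilon}$ for large $L$. Put
$$q=\Big\lfloor\frac L{2n}\Big\rfloor,\qquad s=\lfloor\sqrt q\,L^{-\epsilon}\rfloor,\qquad a=\frac1{\log L},\qquad\phi=a\sqrt s,\qquad\delta=\frac\phi{\sqrt L}.$$
Then $s\ge cL^{\epsilon/2}$ and $\delta\asymp(nL)^{-1/4}L^{-\epsilon/2}/\log L$. The estimator's risk is thus $o(\bar\pi\delta)$.

Let $K=\lceil\log^2L\rceil$ and $b=\lfloor N/G\rfloor$. Consider a bipartite instance with $KGb$ rows and $q+1$ columns. Under the alternative, $2KG(m+K)$ rows and $s+1$ columns are planted. Since $(mGL)^2\le N\le L^A$, these sizes satisfy the conditions of Assumption 7 for some $\eta>0$.

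Split the rows into $K$ batches, each with $G$ blocks of $b$ rows. Under the alternative, (F3) and the Chernoff bound show that every block has at least $m$ planted rows with probability tending to one.

**Step 2 (Gaussian entries).** Let $\varphi$ be the standard normal density. Let $p_1$ be the $N(a,1)$ density conditioned on $x\le\frac12\log L$. For large $L$, $p_1\le2\varphi$.

Using rejection sampling, replace each one by a draw from $p_1$ and each zero by a draw from $2\varphi-p_1$. A fair bit becomes exactly $N(0,1)$. A planted entry is within total variation $e^{-c\log^2L}$ of $N(a,1)$. At a total cost of $o(1)$, planted entries may be treated as exactly $N(a,1)$.

**Step 3 (Building a panel).** Fix a batch and a column $i_0$, and draw a fresh uniform sign $\omega$. Independently for each $g\in\mathcal G$, do the following.

1. Delete column $i_0$ from block $g$. Append independent standard normal columns until the width is $L-1$.

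2. Let $e_i$ denote the coordinate vectors of $\mathbb R^{L-1}$, and put $e=q^{-1/2}\sum_{i\le q}e_i$. Draw $y'\sim N(\phi e_1,I/n_g)$ and set
$$\alpha=y_1'\sqrt{q/s},\qquad y=\alpha e+\sqrt{\|y'\|^2-\alpha^2}\;e_{q+1}.$$
Except with superpolynomially small probability, $|y_1'|\le2\phi$ and $\|y'\|^2\ge q/2$. Then $\alpha^2\le4a^2q\le\|y'\|^2$, so the square root exists. If it does not, set $y=0$.

3. Draw a Haar-distributed isometry $O_g:\mathbb R^{L-1}\to\mathbf 1^\perp$. Apply it to $y$ and to every row of the block. Add independent Gaussian components along $\mathbf 1/\sqrt L$, with variance $1/n_g$ for $y$ and one for each row. Use the results as the baseline average of cohort $g$ and the baseline outcomes of donor block $g$. To obtain individual treated series, add to the average $n_g$ independent standard normal vectors centred at their sample mean.

4. At $t_g$, give donor block $g$ the outcomes $\omega\delta/a$ times column $i_0$, plus independent $N(0,1-\delta^2/a^2)$ noise.

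All remaining outcomes are independent standard normals. Run the estimator, and record a success if its output has sign $-\omega$.

**Step 4 (The planted case).** Suppose that $i_0$ is planted, and condition on the planted sets. After operation 1, the planted rows $S_g$ of block $g$ have a common mean $f$. This vector has $s$ entries equal to $a$, all among the first $q$. Whatever their locations,
$$\|f\|=\phi,\qquad\langle f,y\rangle=\alpha as/\sqrt q=\phi y_1',\qquad\|y\|=\|y'\|.$$
Thus $(f,y)$ and $(\phi e_1,y')$ have the same Gram matrix, and their images under $O_g$ have the same law.

Up to the negligible event in operation 2, it follows that $f_g=O_gf$ is uniform on the sphere of radius $\phi$ in $\mathbf 1^\perp$, and $O_gy-f_g$ is an independent $N(0,H_L/n_g)$ vector. The donor noise is rotation invariant, so it remains standard Gaussian and independent of these vectors. Different cohorts are independent.

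The panel therefore has, up to $o(1)$ in total variation, the following law. Cohort $g\in\mathcal G$ and the donors in $S_g$ have baseline mean $f_g$ and untreated mean $\omega\delta$ at $t_g$. The cohort's effect at $t_g$ is $-\omega\delta$. All other means and effects are zero, and all shocks are standard normal. In particular, $\mathrm{ATT}_k=-\omega\bar\pi\delta$.

Assumptions 1 and 5 hold. Assumption 2 holds with uniform weights on $S_g$, or on the whole of block $g$ when $g\notin\mathcal G$.

For Assumption 4, let $\tilde f_g$ be the component of $f_g$ orthogonal to the other $f_h$. Since $G\le L/2$, concentration on the sphere gives $\|\tilde f_g\|\ge\phi/2$ for all $g\in\mathcal G$ with probability tending to one. Then
$$v_g=\mathbf 1/L+\omega\delta\,\tilde f_g/\|\tilde f_g\|^2$$
satisfies $Mv_g=\mu_{t_g}$ and $\|v_g\|^2\le5/L$. For $g\notin\mathcal G$, take $v_g=\mathbf 1/L$.

So the model lies in $\mathcal P_{\rm time}$ with probability tending to one. The risk is $o(\bar\pi\delta)$, so Markov's inequality shows that the success probability is $1-o(1)$.

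**Step 5 (The test).** Declare a planted submatrix if, for some column $i_0$, at least $3K/4$ batches succeed. This test runs in polynomial time.

Under the alternative, the expected fraction of failures at a planted column is $o(1)$. By Markov's inequality, the test rejects with probability tending to one.

Under the null, column $i_0$ is symmetric noise independent of the other columns. For fixed $i_0$, the $K$ panels are therefore independent of their $K$ signs. The number of successes is stochastically at most $\mathrm{Binomial}(K,1/2)$. Hoeffding's inequality and a union bound show that the rejection probability is at most $(q+1)e^{-K/8}\to0$. This contradicts Assumption 7. ∎
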